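\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newcommand{\y}{\mathbf{y}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Sharp degree bounds for certificates]
{Sharp degree bounds for polynomial and rational certificates
in integer programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the degree of the Lasserre--Zeron certificates for the system
$Ax=b$, $x\in\nn^n$, uniformly in $A$ and $b$. Suppose that a closed
half-space containing $b/2$ contains only $\sigma$ points of the
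semi-group $A\nn^n$. We show that an infeasible system then has a
polynomial certificate of degree at most $6\sigma+1$, and that the
associated hierarchy of linear relaxations is exact at that level,
however large the data are. The case $\sigma=0$ is the Farkas lemma.
For one equation the optimal level is exactly $6\sigma-3$. For one
equation we also give a min--max formula for the least degree of a
\textit{rational} certificate. That degree can be $O(\log b)$ when every
polynomial certificate has degree $b^{\Omega(1)}$.
\end{abstract}
\maketitle

\section{Introduction}

Our subject is the degree needed to certify that a vector $b$ lies
outside the semi-group $S$ generated by the columns $A_1,\dots,A_n$ of
a matrix $A\in\nn^{m\times n}$. If $b$ lies outside the cone spanned by
the columns, the Farkas lemma gives a linear function that does not
decrease along any column and is smaller at $b$ than at $0$. Lasserre
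and Zeron \cite{LZ}, extending \cite{lasserre}, proved that whenever
$b\notin S$ some \textit{polynomial} does the same on the lattice points
of a box $0\le u\le\beta$ containing $b$. Bounding the degree by $\ell$
and dualizing gives level $\ell$ of their hierarchy of linear
relaxations. Level $1$ is the usual LP relaxation, and level
$\beta_1+\cdots+\beta_m$ describes the integer hull.

Degree bounds have been studied closely for lift-and-project methods;
for knapsack problems see e.g.\ Grigoriev \cite{grigoriev}, Karlin,
Mathieu and Nguyen \cite{KMN}, and Kurpisz, Slot and Zaytsev \cite{KSZ}.
Those bounds concern polynomials in the $n$ decision variables. The
polynomials of \cite{LZ} live in the $m$-dimensional space of right-hand
sides, as do superadditive certificates \cite{ASS,wolsey}. The
relaxations of \cite{LZ} aggregate the conservation laws of an arc-flow
model, and other aggregations are surveyed in \cite{arcflow}. For the
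polynomial aggregation we know of no published bound better than
$\beta_1+\cdots+\beta_m$.

That bound comes from interpolating on the whole box. It tends to
infinity when the data are written with more and more digits, even if
there are only three columns and every real solution has entries below
$10$. So we ask: \textit{is there a bound on the degree that does not
depend on the size of the data, and what is the best one?} One also
wants to know how much of the degree is forced by the combinatorics of
$S$, and how much by the use of polynomials.

\subsection*{Contribution}
Let $\sigma$ be the least number of points of $S$ in a closed half-space
containing $b/2$. This is the half-space depth of $b/2$ in the sense of
Tukey \cite{tukey}. For $m=1$ it is the number of elements of $S$ in
$[0,b/2]$.

\medskip$\bullet$
We prove that $b\notin S$ if and only if there is a polynomial $p$ of
degree at most $6\sigma+1$ with
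\begin{equation}\label{global}
p(b)<p(0),\qquad p(u+A_k)\ge p(u)\quad\forall\;u\in\rr^m,\ 1\le k\le n.
\end{equation}
No box is needed, and $A$ and $b$ may be real. The hierarchy of
\cite{LZ} is exact at the same level, for all objective functions at
once (Theorem~\ref{main}).

\medskip$\bullet$
We determine the optimal bounds. For every $\sigma\ge2$ the worst-case
degree in (\ref{global}) is exactly $6\sigma-1$. For $m=1$ and $\beta=b$
the worst-case level is exactly $6\sigma-3$ (Theorem~\ref{sharp}). Over
all systems whose nonnegative real solutions satisfy $\sum_kx_k<2h+2$,
the worst-case level is $\binom{n+h}{n}$ up to absolute constants. It is
asymptotic to $6n^h/h!$ for fixed $h$ (Theorem~\ref{worst}).

\medskip$\bullet$
For $m=1$ we find, for \textit{every} infeasible equation, the least
degree of a rational function without real poles that satisfies
(\ref{global}). It equals $2\kappa+1$, where $\kappa$ is the value of an
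explicit maximum flow problem (Theorem~\ref{rational}).

\medskip$\bullet$
We construct equations with rational certificates of degree $O(\log b)$
for which the hierarchy needs level $b^{c}$, where $c>0$ is an absolute
constant (Theorem~\ref{gap}). This gap is in the spirit of Newman's
theorem on $|x|$ \cite{newman}. It contrasts with total Boolean
functions, whose rational and polynomial degrees are polynomially
related \cite{KKWY}.

\subsection*{The method}
The upper bound has three steps.

\textbf{\{1\}} Project onto a line. Keep the points below $b/2$ that can
be reached from $0$, and the points above $b/2$ from which $b$ can be
reached. This is the meet-in-the-middle idea of Horowitz and Sahni
\cite{HS}, used for arc-flow models by C\^ot\'e and Iori \cite{CI}.

\textbf{\{2\}} Form the polynomial with a double zero at each of these
points and a zero of suitable odd order at $b/2$. The main observation
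is that this product is already monotone along every column, on the
whole line.

\textbf{\{3\}} Conclude that every solution of the relaxation is
supported on the zeros, and interpolate on those points only.

The zero at $b/2$ accounts for a third of the degree. Counting sign
changes does not detect it, and we use a limiting argument to show that
it cannot be avoided.

\section{Notation and definitions}

We write $\nn=\{0,1,2,\dots\}$, $\omega'$ for the transpose of $\omega$,
and $|x|=\sum_kx_k$ for a vector $x\ge0$. Throughout, $b$ and the
columns $A_k$ of $A$ are nonzero, and $S:=\{Ax:x\in\nn^n\}$.

\begin{definition}
For $A\in\rr^{m\times n}$ and $b\in\rr^m$, the depth is
\begin{equation}\label{depth}
\sigma:=\min_{\omega\in\rr^m}\#\{s\in S:\ \omega's\le\omega'b/2\}.
\end{equation}
A global certificate is a function $p:\rr^m\to\rr$ that satisfies
(\ref{global}).
\end{definition}

The depth is finite if $\omega'A_k>0$ for some $\omega$ and all $k$, and
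in particular if $A\ge0$. It is zero exactly when $\omega'A\ge0$ and
$\omega'b<0$ for some $\omega$.

\subsection*{The hierarchy}
Let $A\in\nn^{m\times n}$ and $b,\beta\in\nn^m$, with $\beta\ge b$ and
$\beta\ge A_k$ for all $k$. Put $B:=\{u\in\nn^m:u\le\beta\}$. An
\textit{arc} is a pair $(k,u)$ whose ends $u$ and $u+A_k$ both lie in
$B$. Let $\cP_\ell$ be the set of vectors $\y\ge0$, indexed by the arcs,
such that
\begin{equation}\label{flow}
\sum_{(k,u)}y[k,u]\,\big(p(u+A_k)-p(u)\big)=p(b)-p(0)
\end{equation}
for all polynomials $p$ of total degree at most $\ell$. In \cite{LZ}
only monomials $u^z$ with $z\le\beta$ are used. This gives the same set,
because reduction modulo $\prod_{i=0}^{\beta_j}(u_j-i)$ preserves the
values on $B$ and does not raise the degree.

Let $\cP$ be the set of $\y\ge0$ that satisfy (\ref{flow}) for all
functions $p$ on $B$. It is the polytope of unit flows from $0$ to $b$,
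and the map $x_k=\sum_uy[k,u]$ sends it onto the convex hull of
$\{x\in\nn^n:Ax=b\}$; see \cite[Section~4]{LZ}. Hence if
$\cP_\ell=\cP$, then level $\ell$ solves the integer program for every
linear objective.

A \textit{certificate on $B$} is a function $p$ with $p(b)<p(0)$ and
$p(u+A_k)\ge p(u)$ for all arcs. By the Farkas lemma, $\cP_\ell$ is
empty if and only if there is a polynomial certificate on $B$ of degree
at most $\ell$.

\subsection*{Knapsack equations}
By a \textit{knapsack equation} we mean the case $m=1$, $\beta=b$, with
integer coefficients $1\le a_k\le b$. If it is infeasible, $d(A,b)$
denotes the least degree of a polynomial certificate on
$B=\{0,\dots,b\}$, and $d_\rr(A,b)$ the least degree of a global
polynomial certificate. Lower bounds for $d(A,b)$ hold for all larger
boxes too.

If $p_0$ is a certificate of either kind, then so is
$p(u):=p_0(u)-p_0(b-u)$. We call such a $p$ \textit{normalized}. It
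satisfies $p(b-u)=-p(u)$ and $p(0)>0$. Therefore
\begin{equation}\label{signs}
p(s)>0>p(b-s)
\end{equation}
for all $s\in S\cap B$, and for all $s\in S$ if $p$ is global.

\section{A Farkas lemma at depth $\sigma$}

\subsection{A monotone polynomial}

\begin{lemma}\label{key}
Let $a>0$, and let $T\subset(0,\infty)$ be a finite set such that
\begin{equation}\label{closed}
t\in T,\ t>a\quad\Longrightarrow\quad t-a\in T.
\end{equation}
Let $\alpha\ge\#\big(T\cap(a/2,a]\big)$ be an integer, and put
$$G(x):=x^\alpha\prod_{t\in T}(x^2-t^2),\qquad F(x):=x\,G(x)^2,$$
$D(x):=F(x)-F(x-a)$ and $Z:=T\cup\{0\}\cup(-T)$. Then:
\begin{description}
\item[(a)] $D(x)\ge a\,G(x)^2\ge a\,G(x-a)^2$ for all $x\ge a$.
\item[(b)] $D(x)=D(a-x)\ge0$ for all $x\in\rr$, and $D(x)=0$ only if
$x$ and $x-a$ both lie in $Z$.
\end{description}
\end{lemma}

\begin{proof}
\textbf{(a)} By (\ref{closed}), $T$ is a disjoint union of progressions
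$\{r,r+a,\dots,r+qa\}$, one for each $r\in T\cap(0,a]$. For such a
progression let $W(x):=\prod_{j=0}^q\big(x^2-(r+ja)^2\big)$. Then
\begin{align*}
W(x)&=V(x)\,(x-r)\,(x+r+qa),\\
W(x-a)&=V(x)\,(x-a+r)\,(x-a-r-qa),
\end{align*}
where $V(x)=\prod_{j=1}^q(x-r-ja)\prod_{j=0}^{q-1}(x+r+ja)$.

Let $x\ge a$. We have $|x-a-r-qa|\le x+r+qa$. If $r\le a/2$, then
$0\le x-a+r\le x-r$, and so $|W(x-a)|\le|W(x)|$. If $r>a/2$, we use
$0\le x-a\le x-r$ and $0\le x-a+r\le x$ instead, and get
$$|(x-a)\,W(x-a)|\le|x\,W(x)|.$$
There are at most $\alpha$ progressions of the second kind, so each can
be given its own factor $x$ of $G$. The remaining factors $x$ satisfy
$|x-a|\le|x|$. Thus $|G(x-a)|\le|G(x)|$, and
$$D(x)=x\,G(x)^2-(x-a)\,G(x-a)^2\ge a\,G(x)^2.$$

\textbf{(b)} The identity $D(x)=D(a-x)$ holds because $F$ is odd.
Together with (a) it settles the ranges $x\ge a$ and $x\le0$. For
$0\le x\le a$ we have $D(x)=|F(x)|+|F(x-a)|$.
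\end{proof}

\subsection{Reduction to one variable}
Assume $1\le\sigma<\infty$, and let $\omega$ attain the minimum in
(\ref{depth}). Its half-space contains some $s\in S$, but only finitely
many of the points $s+jA_k$, $j\in\nn$. Hence $\omega'A_k>0$ for all
$k$, and $\omega'b\ge0$.

Every vector close enough to $\omega$ also attains the minimum. Indeed,
the half-spaces of nearby vectors contain $Ax$ only for $x$ in a fixed
finite subset of $\nn^n$, and a strict inequality
$\omega'Ax>\omega'b/2$ survives a small perturbation. Avoiding countably
many hyperplanes, we may therefore assume that $u\mapsto\omega'u$ is
injective on the group generated by $\zz^m$, $b$ and the columns of $A$.
Put
\begin{equation}\label{data}
\begin{gathered}
a_k:=\omega'A_k>0,\qquad R:=\omega'b/2>0,\\
T:=\{R-\omega's:\ s\in S,\ \omega's<R\}.
\end{gathered}
\end{equation}
For a knapsack equation we take $\omega=1$. Note that $R\in T$ and
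$\#T\le\sigma$.

\begin{lemma}\label{admissible}
Let $\alpha:=\max(1,\sigma-1)$. Then the set $T$ in (\ref{data})
satisfies the hypotheses of Lemma~\ref{key} for each $a=a_k$.
\end{lemma}

\begin{proof}
Condition (\ref{closed}) follows from $S+A_k\subset S$. The condition on
$\alpha$ is clear if $\#T=1$. Otherwise the largest element $v<R$ of
$\omega'S$ is positive, and $2v\ge R$ by maximality. So $T$ contains
both $R$ and $R-v\le R/2$. These cannot both lie in $(a/2,a]$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Let the depth $\sigma$ be finite. Put $\lambda:=6\sigma+1$ if
$\sigma\le1$, and $\lambda:=6\sigma-1$ if $\sigma\ge2$.
\begin{description}
\item[(a)] For real $A$ and $b$, we have $b\notin S$ if and only if
there is a global polynomial certificate of degree at most $\lambda$.
\item[(b)] For nonnegative integral $A$ and $b$, and any box $B$ as
above, $\cP_\ell=\cP$ for all $\ell\ge\lambda$.
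\item[(c)] For a knapsack equation, $\cP_\ell=\cP$ for all
$\ell\ge6\sigma-3$.
\end{description}
\end{theorem}

\begin{proof}
If $\sigma=0$, there is a linear certificate, and (a) and (b) follow.
Knapsack equations have $\sigma\ge1$. So let $\sigma\ge1$, and let $F$,
$G$ and $Z$ be given by Lemmas~\ref{key} and~\ref{admissible}. Then
$$\deg F=2\alpha+1+4\,\#T\le\lambda.$$
Write $D_k(x):=F(x)-F(x-a_k)$.

\medskip\textbf{(a)} A global certificate satisfies $p\ge p(0)$ on $S$,
so its existence implies $b\notin S$. Conversely let $b\notin S$. By
injectivity $2R\notin\omega'S$, and hence $R\notin\omega'S$. It follows
that $a_k\notin T+T$ and $a_k\notin T$.

By Lemma~\ref{key}(b), at a real zero $x$ of $D_k$ the points $x$ and
$x-a_k$ therefore lie both in $T$ or both in $-T$. In the first case
$x>a_k$ and $x$ is a simple zero of $G$. So by Lemma~\ref{key}(a), $D_k$
vanishes at $x$ to order exactly two. The same holds in the second case,
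since $D_k(x)=D_k(a_k-x)$.

Let $H$ be the Hermite interpolant of degree less than $4\,\#T$ that
equals $-1$ on $T$, equals $1$ on $-T$, and has derivative zero at all
these points. The polynomial $H(x)-H(x-a_k)$ vanishes to order at least
two at every real zero of $D_k$, and its degree is at most $\deg D_k$.
Its quotient by $D_k$ is thus bounded on $\rr$. For small
$\varepsilon>0$, the polynomial
$$p(u):=(F+\varepsilon H)(\omega'u-R)$$
therefore satisfies $p(u+A_k)\ge p(u)$ for all $u$ and $k$. Finally
$p(b)=-\varepsilon$ and $p(0)=\varepsilon$.

\medskip\textbf{(b)} Clearly $\cP\subset\cP_\ell$. Let $\y\in\cP_\ell$,
and apply (\ref{flow}) to $F(\omega'u-R)$. The right-hand side is
$F(R)-F(-R)=0$, and every term on the left is nonnegative. By
Lemma~\ref{key}(b), each arc with $y[k,u]>0$ has both ends in
$$Q:=\{u\in B:\ \omega'u-R\in Z\}.$$
This set contains $0$ and $b$. It has at most $2\sigma+1$ points, and
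$\omega'u$ separates them. So every function on $B$ agrees on $Q$ with a
polynomial in $\omega'u$ of degree at most $2\sigma\le\ell$. Both sides
of (\ref{flow}) depend only on the values on $Q$. Hence (\ref{flow})
holds for all functions, and $\y\in\cP$.

\medskip\textbf{(c)} Now define $F$ with $\alpha=\sigma-1$, which is a
change only if $\sigma=1$. Put
$$\widetilde F(x):=F(x)/(R^2-x^2).$$
This is an odd polynomial of degree at most $6\sigma-3$. It vanishes on
$Z$ and has the sign of $x$ on $[-R,R]\setminus Z$. Let $x$ and $x-a_k$
lie in $[-R,R]$. We claim that
$\widetilde F(x)\ge\widetilde F(x-a_k)$, with equality only if both
points lie in $Z$.

For $0\le x\le a_k$ this follows from the signs. By symmetry it remains
to treat $a_k<x\le R$. Then $\sigma\ge2$, so Lemma~\ref{key} applies. If
$x=R$, both points lie in $T$. If $x<R$, then
$$\widetilde F(x)-\widetilde F(x-a_k)\ge\frac{D_k(x)}{R^2-(x-a_k)^2},$$
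and the claim follows from Lemma~\ref{key}(b). Since
$2\sigma\le6\sigma-3$, the proof of (b) goes through with $\widetilde F$
in place of $F$.
\end{proof}

\begin{rem}
In (a), each difference $p(u+A_k)-p(u)$ is a nonnegative polynomial in
the single variable $\omega'u$, and hence a sum of two squares. So
$p(b)<p(0)$ and $n$ polynomial identities prove that $b\notin S$.
\end{rem}

\section{The worst-case level of the hierarchy}

\subsection{The constant six}
In the equations below the coefficients are even and $b$ is odd, so they
are infeasible.

\begin{lemma}\label{squeeze}
Fix an integer $h\ge1$, an odd integer $\eta$ and a finite set $E$ of
even integers. Suppose that for each large even $L$ we are given a
knapsack equation with even coefficients and $b=(2h+2)L-\eta$, such that
$a_1/L\to1$ and
$$hL+e\in S,\qquad b-(hL+e)\pm1\in S\qquad\forall\;e\in E.$$
Then $d(A,b)\ge6\,\#E+1$ for large $L$. If also $b\pm1\in S$, then
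$d(A,b)\ge6\,\#E+3$ and $d_\rr(A,b)\ge6\,\#E+5$ for large $L$.
\end{lemma}

\begin{proof}
Fix $d$, and suppose that normalized certificates $p_L$ of degree at
most $d$ exist for infinitely many $L$. Multiply the odd polynomials
$t\mapsto p_L(b/2+Lt)$ by positive constants so that their coefficient
vectors have norm one. A subsequence converges to an odd polynomial
$P\neq0$ of degree at most $d$. The rescaled integer points become dense
in $[-h-1,h+1]$, so
\begin{equation}\label{limit}
P(t)\le P(t+1)\qquad\hbox{for }-h-1<t<h.
\end{equation}

By (\ref{signs}), $p_L$ is positive at $hL+e$ and negative at
$hL+e\pm1$. It therefore has $2\,\#E$ distinct zeros within a bounded
distance of $hL$. By Rolle's theorem and passage to the limit, $P$
vanishes to order at least $2\,\#E$ at $-1$. Being odd, it does so at
$1$ as well. For $t$ near $0$, (\ref{limit}) gives
$$P(t-1)\le P(t)\le P(t+1).$$
Hence $P$ also vanishes to order at least $2\,\#E$ at $0$. The order at
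$0$ is odd, so $d\ge6\,\#E+1$.

If $b\pm1\in S$, then $p_L(0)>0>p_L(1)$, and a global $p_L$ also has
$p_L(-1)<0$. So $P$ vanishes at both points $\pm(h+1)$, and in the
global case it vanishes there to order at least two.
\end{proof}

\begin{theorem}\label{sharp}
For every $\sigma\ge2$ there is an infeasible knapsack equation of depth
$\sigma$ with $d(A,b)=6\sigma-3$ and $d_\rr(A,b)=6\sigma-1$.
\end{theorem}

\begin{proof}
For large even $L$, take $b=4L-1$ and the coefficients
$$L+2i\quad(0\le i\le\sigma-2),\qquad 3L-2i\quad(0\le i\le\sigma-1).$$
The elements of $S\cap[0,b/2]$ are $0$ and the numbers $L+2i$, so the
depth is $\sigma$. The numbers $b-(L+2i)\pm1$ are coefficients, and the
case $i=0$ shows that $b\pm1\in S$. Lemma~\ref{squeeze} with $h=\eta=1$
and $E=\{0,2,\dots,2\sigma-4\}$ gives the lower bounds.
Theorem~\ref{main} gives the upper bounds.
\end{proof}

\subsection{Systems with bounded solutions}
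For integers $n,h\ge1$, let $\ell^*(n,h)$ be the least $\ell$ such that
$\cP_\ell=\cP$ for all $m$, all $A\in\nn^{m\times n}$ and all $b,\beta$
with
\begin{equation}\label{short}
x\in\rr^n,\ x\ge0,\ Ax=b\quad\Longrightarrow\quad|x|<2h+2.
\end{equation}
For a knapsack equation, (\ref{short}) says that $b<(2h+2)\min_ka_k$.

To get a lower bound for all $n$ and $h$, we need $n$ numbers whose
$j$-fold sums spread out evenly over an interval.

\begin{lemma}\label{spread}
Let $n,j\ge1$, $X:=\{x\in\nn^n:|x|=j\}$ and $M:=\#X$. There is a
rational vector $\gamma$ such that $\lfloor\gamma'x\rfloor$, $x\in X$,
takes at least $M/2$ values in some set of $353M$ consecutive integers.
\end{lemma}

\begin{proof}
For $n\le2$ take $\gamma'x=x_1$. Let $n\ge3$, and fix $x\in X$. We claim
that for every integer $r\ge1$,
\begin{equation}\label{ball}
\#\{z\in X:\ \|z-x\|_1\le2r\}\le(11r/j)^2M.
\end{equation}
We may assume $11r\le j$. Put $q:=\min(n-1,j)\ge2$. A point $z$ is
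determined by the numbers $|z_i-x_i|$, $i<n$, and by at most $q$ signs,
since no sign is needed where $x_i=0$. The left-hand side of
(\ref{ball}) is therefore at most
$$2^q\binom{2r+n-1}{n-1}=2^qM\prod_{i=1}^{n-1}\frac{2r+i}{j+i}
\le M\prod_{i=1}^q\psi(i),$$
where $\psi(i):=2(2r+i)/(j+i)$. We have $\psi(1)\psi(2)\le48r^2/j^2$.
The function $\psi$ is increasing and concave. So for $q\ge3$ the
geometric mean of $\psi(3),\dots,\psi(q)$ is at most $\psi((j+3)/2)$,
which is at most $1$ because $j\ge8r+3$. This proves (\ref{ball}).

For $z\in X\setminus\{x\}$, the number $r(z):=\|z-x\|_1/2$ is an integer
between $1$ and $j$. By (\ref{ball}),
$$\sum_{z\ne x}\frac{j}{r(z)}\le M\int_0^\infty\min(1,121/\xi^2)\,d\xi=22M.$$
Put $v:=(j+j^2/n)^{1/2}$. With $r=r(z)$ we have
$$\|z-x\|_2^2\ge\max(2r,4r^2/n)\ge r+r^2/n\ge(rv/j)^2.$$
Consequently
\begin{equation}\label{energy}
\sum_{z\ne x}\|z-x\|_2^{-1}\le22M/v.
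\end{equation}

Now let $x$ be uniform in $X$, with mean $\bar x$. Since
$\mathbb{E}\,x_i(x_i-1)=2j(j-1)/(n(n+1))$, we have
$$\mathbb{E}\,\|x-\bar x\|_2^2=j+\frac{2j(j-1)}{n+1}-\frac{j^2}{n}\le v^2.$$
Independently, let $\gamma$ have independent centered Gaussian entries
with standard deviation $88M/v$. By Chebyshev's inequality,
$|\gamma'(x-\bar x)|>176M$ has probability at most $1/4$. A Gaussian
variable with standard deviation $\rho$ lies in $(-1,1)$ with
probability at most $1/\rho$. So by (\ref{energy}), the probability that
$|\gamma'(z-x)|<1$ for some $z\ne x$ is also at most $1/4$.

Hence for some $\gamma$, at least $M/2$ points $x$ avoid both events.
Their values $\lfloor\gamma'x\rfloor$ are distinct and lie among
$352M+1$ consecutive integers. A small increase of the entries makes
$\gamma$ rational and does not change these values.
\end{proof}

\begin{theorem}\label{worst}
\mbox{}
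\begin{description}
\item[(a)] For all $n,h\ge1$,
$$10^{-4}\binom{n+h}{n}\le\ell^*(n,h)\le6\binom{n+h}{n}-1.$$
\item[(b)] For fixed $h$ and $n\to\infty$, we have
$\ell^*(n,h)=(6+o(1))\,n^h/h!$.
\end{description}
Both lower bounds hold already for infeasible knapsack equations.
\end{theorem}

\begin{proof}
\textbf{(a)} If $Ax=b$ has no real solution $x\ge0$, then $\sigma=0$.
Otherwise (\ref{short}) and LP duality give $\omega$ with
$\omega'A_k\ge1$ for all $k$ and $\omega'b<2h+2$. For $x\in\nn^n$, the
inequality $\omega'Ax\le\omega'b/2$ then forces $|x|\le h$. So
$\sigma\le\binom{n+h}{n}$, and Theorem~\ref{main}(b) gives the upper
bound.

For the lower bound put $j:=h+1-\lceil h/n\rceil$ and $w:=2(h-j)+1$. Let
$X$, $M$ and $\gamma$ be as in Lemma~\ref{spread}, and let $I$ be the set
of at least $M/2$ values that it provides. We have $\#(I+I)\le706M$. So
for some integer $t$, the set $I_t:=I\cap(t-I)$ has at least $M/2824$
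elements. Choose an even $K>0$ with $K\gamma\in2\zz^n$. For large even
$L$ put
$$a_k:=L+K\gamma_k,\qquad b:=2jL+wa_1+K(t+1)-1.$$
This equation is infeasible by parity. It satisfies (\ref{short})
because $b/a_k\to2h+1$.

Let $i\in I_t$ and $\mu\in\{0,\dots,w\}$. Choose $x,z\in X$ with
$\lfloor\gamma'x\rfloor=i$ and $\lfloor\gamma'z\rfloor=t-i$. The points
$$Ax+\mu a_1\in S\qquad\hbox{and}\qquad b-Az-(w-\mu)a_1\in b-S$$
both lie in the interval $jL+\mu a_1+[Ki,Ki+K-1]$. For large $L$ these
intervals are pairwise disjoint and lie in $[0,b]$. By (\ref{signs}), a
normalized polynomial certificate has a zero in each of them. Thus
$d(A,b)\ge(w+1)M/2824$.

Finally $w+1=2\lceil h/n\rceil\ge(n+h)/n$. Since $j\ge(1-1/n)h$,
$$M=\binom{h+n-1}{n-1}\prod_{i=1}^{n-1}\frac{j+i}{h+i}
\ge\frac13\binom{h+n-1}{n-1}.$$
So $d(A,b)\ge\binom{n+h}{n}/8472$.

\medskip\textbf{(b)} Only the lower bound remains. Let
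$q:=\lfloor n/2\rfloor-1\ge h$ and
$E_1:=\{\pm2\cdot3^i:1\le i\le q\}$, and let $E$ be the $h$-fold sumset
of $E_1$. Then $E=-E$. Balanced ternary expansions are unique, so
$\#E\ge2^h\binom qh$.

Fix an odd $\eta>(2h+2)\max E_1$. For large even $L$, take
$b=(2h+2)L-\eta$ and the coefficients $L+e$, $e\in E_1$, and
$2L-\eta\pm1$. Repeat one of them if $n$ is odd. Condition (\ref{short})
holds by the choice of $\eta$. For $e\in E$ we have $hL+e\in S$ and
$$b-(hL+e)\pm1=(hL-e)+(2L-\eta\pm1)\in S.$$
Lemma~\ref{squeeze} gives
$d(A,b)\ge6\cdot2^h\binom qh=(6+o(1))\,n^h/h!$.
\end{proof}

\section{Rational certificates}

In this section the system is an infeasible knapsack equation. A
\textit{rational certificate} is a global certificate that is a rational
function without real poles. Its degree is the larger of the degrees of
its numerator and denominator, in lowest terms.

\subsection{A min--max formula}

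\begin{definition}
A cut is a set $U\subset B$ with $0\in U$, $b\notin U$ and
$(U+a_k)\cap B\subset U$ for all $k$. The blocks of a set of integers
are its maximal runs of consecutive integers. We write $\kappa(A,b)$ for
the least number of blocks of a cut.
\end{definition}

Cuts exist, since $S\cap B$ is one. Consider the directed graph on $B$
with the arcs $u\to u+a_k$ and the additional \textit{slack arcs}
$u\to u+1$.

\begin{theorem}\label{rational}
Let $\kappa=\kappa(A,b)$.
\begin{description}
\item[(a)] The least degree of a rational certificate is $2\kappa+1$.
\item[(b)] The largest number of directed paths from $0$ to $b$, no two
of which share a slack arc, is $\kappa$.
\end{description}
\end{theorem}

\begin{proof}
\textbf{(a)} Let $f$ be a rational certificate. Choose $c\notin f(B)$
with $f(b)<c<f(0)$. The set $\{u\in B:f(u)>c\}$ is a cut, so $f-c$ has
at least $2\kappa-1$ zeros in $(0,b)$. For all $j\in\nn$ we have
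$f(b-ja_1)<c<f(ja_1)$. This gives another zero below $0$ and another
above $b$. Hence $\deg f\ge2\kappa+1$.

Conversely let $U$ be a cut with $\kappa$ blocks, and put
$$V:=\big(U\cup\{b+1,b+2,\dots\}\big)+[-\tfrac12,\tfrac12].$$
Then $V+a_k\subset V$ for all $k$, and
$V=[r_0,r_1]\cup[r_2,r_3]\cup\dots\cup[r_{2\kappa},\infty)$ with
$r_0<\dots<r_{2\kappa}$. Define
\begin{equation}\label{phi}
\phi(u):=\sum_{i=0}^{2\kappa}\frac{(-1)^i}{u-r_i},\qquad f:=1/\phi.
\end{equation}
The degree of $f$ is $2\kappa+1$. Write $V^\circ$ for the interior of
$V$ and $V^c$ for its complement. Integration gives
\begin{equation}\label{integral}
\phi(u)=\begin{cases}
\displaystyle\int_{V^c}\frac{dt}{(u-t)^2}&\hbox{if }u\in V^\circ,\\[3mm]
\displaystyle-\int_V\frac{dt}{(u-t)^2}&\hbox{if }u\in V^c.
\end{cases}
\end{equation}
So $f$ has no real pole. It is positive on $V^\circ$, negative on $V^c$,
and zero at the points $r_i$. In particular $f(b)<0<f(0)$.

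Let $a=a_k$. If $u\in V^\circ$, then $u+a\in V^\circ$. Since
$V^c-a\subset V^c$, (\ref{integral}) gives $0<\phi(u+a)\le\phi(u)$. If
$u+a\in V^c$, then $u\in V^c$. Since $V-a\supset V$, we get
$\phi(u+a)\le\phi(u)<0$. In both cases $f(u+a)\ge f(u)$. In the
remaining case $f(u)\le0\le f(u+a)$.

\medskip\textbf{(b)} Give the slack arcs capacity one and the other arcs
infinite capacity. A set containing $0$ but not $b$ has finite outgoing
capacity exactly when it is a cut. That capacity is then its number of
blocks. Now apply the integral max-flow min-cut theorem.
\end{proof}

\begin{rem}
The sum in (\ref{phi}) is the denominator of Berrut's interpolant, which
is known to have no real zero \cite{berrut}. By (\ref{integral}), $f$ is
a signed regularized distance, similar to those of David, Feneuil and
Mayboroda \cite{DFM}. The point here is that it inherits all the
inclusions $V+a\subset V$ as monotonicity properties, with no increase
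in degree.
\end{rem}

The count of zeros in $(0,b)$ applies to polynomial certificates on $B$
as well. Together with Theorem~\ref{main}(c) it gives the following.

\begin{corollary}\label{between}
Every infeasible knapsack equation satisfies
$$2\kappa(A,b)-1\le d(A,b)\le6\sigma-3.$$
\end{corollary}

\subsection{An exponential gap}
We now show that $d(A,b)$ can be far larger than $\kappa(A,b)$. For a
nonzero polynomial $f(u)=c\prod_z(u-z)$, with complex zeros listed
according to multiplicity, and for $r>0$, put
\begin{align*}
\cM(f,r)&:=\log|c|+\sum_z\log\max(r,|z|),\\
\cN(f,r)&:=\sum_z\min(1,r/|z|).
\end{align*}
The next estimate is a discrete form of a standard minimum modulus
argument.

\begin{lemma}\label{modulus}
Let $r\ge4\deg f$ be a positive integer, and let $I$ be the set of
integers in $[r,2r]$ or in $[-2r,-r]$. Then
$$\Big|\max_{u\in I}\log|f(u)|-\cM(f,r)\Big|\le22\,\cN(f,r).$$
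\end{lemma}

\begin{proof}
Put $\rho_z:=\min(1,r/|z|)$. For $u\in I$ we have
$|u-z|\le(1+2\rho_z)\max(r,|z|)$, which bounds the maximum from above.

For the lower bound, let $I_0$ be the set of $u\in I$ at distance at
least $1$ from the real part of every zero. Each zero excludes at most
two integers, so $\#I_0\ge r/2$. It suffices to show, for each zero $z$,
that the mean of $\log|u-z|$ over $I_0$ is at least
$\log\max(r,|z|)-22\rho_z$.

If $|z|>4r$, then $\log|u-z|\ge\log|z|-4\rho_z$ for all $u\in I$. If
$|z|\le4r$, we use
$$\sum_{u\in I_0}\max\Big(0,\log\frac r{|u-z|}\Big)
\le2\sum_{i=1}^r\log\frac ri\le2r.$$
The mean is then at least $\log r-4\ge\log\max(r,|z|)-4-\log4$. Since
$\rho_z\ge1/4$, we have $4+\log4\le22\rho_z$.
\end{proof}

\begin{theorem}\label{gap}
There are constants $c,C>0$ and infeasible knapsack equations with
arbitrarily large $b$ that have a rational certificate of degree at most
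$C\log b$ and satisfy $d(A,b)\ge b^{c}$.
\end{theorem}

\begin{proof}
Fix an integer $\theta$ with $\log\theta\ge400$, and let $\nu\ge1$ be an
integer. With $i$ ranging over $0,\dots,6\nu$ and $\mu$ over
$0,\dots,16$, put
\begin{gather*}
X:=\zz\cap\bigcup_i[\theta^i,2\theta^i],\qquad
Y:=\bigcup_{i,\mu}\{6\mu\theta^i\},\\
W:=\zz\cap\bigcup_{i,\mu}\big[(6\mu-2)\theta^i,\,6\mu\theta^i\big).
\end{gather*}
Let $L:=1000\,\theta^{6\nu}$ and $b:=19L$. The coefficients are the
elements of $5L+X$, $6L+Y$ and $8L-W$.

\medskip\textit{The equation is infeasible.}
All elements of $X$, $Y$ and $W$ are less than $L/10$ in absolute value.
A solution must therefore use exactly one coefficient of each type, and
it gives $x+y\in W$ with $x\in X$ and $y\in Y$. Let
$x\in\theta^j[1,2]$ and $y=6\mu\theta^i$. If $\mu=0$ or $j>i$, then
$x+y\in\theta^j[1,3]$. Otherwise $x+y\in\theta^i[6\mu,6\mu+2]$ with
$\mu\ge1$. Since $\theta>98$, none of these intervals meets $W$.

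\medskip\textit{The rational degree.}
The set
$$U:=\big(S\cap[0,b/2]\big)\cup\{u\in B:\ u>b/2,\ b-u\notin S\}$$
is a cut. Any two coefficients add up to more than $b/2$, so
$S\cap[0,b/2]$ consists of $0$ and the coefficients. It has $O(\nu)$
blocks, and hence so has $U$. Theorem~\ref{rational} gives a rational
certificate of degree $O(\nu)=O(\log b)$.

\medskip\textit{The polynomial degree.}
Let $p$ be a normalized certificate on $B$ of degree $d$. Put
$$f(u):=p(5L+u),\qquad g(u):=p(11L+u),\qquad g_y(u):=g(y+u).$$
By (\ref{signs}), $f>0$ on $X$ and $g<0$ on $W$. Monotonicity gives
$f(u)\le g_y(u)$ for $y\in Y$ and integers $|u|\le2\theta^{6\nu}$. Let
$N_i:=\cN(fg,\theta^i)$. We claim that
\begin{equation}\label{doubling}
N_{i+1}\ge2N_{i-2}\qquad\hbox{if }i\le6\nu\hbox{ and }\theta^{i-1}\ge4d.
\end{equation}

Fix such an $i$, and write $N=N_{i+1}$. Let $y$ be one of the $17$
numbers $6\mu\theta^i$, and let $r\in\{\theta^{i-1},\theta^i\}$. For
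integers $u\in[r,2r]$ we have $0<f(u)\le g_y(u)$. For integers
$u\in[-2r,-r]$ we have $y+u\in W$, and so $f(u)\le g_y(u)<0$. Thus
$|f|\le|g_y|$ on the first set and $|f|\ge|g_y|$ on the second.
Lemma~\ref{modulus} now gives
\begin{equation}\label{compare}
|\cM(f,r)-\cM(g_y,r)|\le22\big(\cN(f,r)+\cN(g_y,r)\big)\le22N.
\end{equation}
The last step uses $\min(1,r/|z-y|)\le\min(1,\theta^{i+1}/|z|)$, which
holds because $r$ and $y$ are at most $\theta^{i+1}/2$.

For a polynomial $P$ put
$\delta(P):=\cM(P,\theta^i)-\cM(P,\theta^{i-1})$. Each zero $z$ of $P$
contributes between $0$ and $\log\theta$ to $\delta(P)$. It contributes
$0$ if $|z|\ge\theta^i$, and $\log\theta$ if $|z|\le\theta^{i-1}$.

The $17$ discs $|z-y|<\theta^i$ are disjoint and lie in
$|z|\le\theta^{i+1}$. One of them therefore contains at most $N/17$
zeros of $g$, and for its center $y$ we have
$\delta(g_y)\le N\log\theta/17$. Applying (\ref{compare}) to this $y$,
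and then to $y=0$, we obtain
$$\delta(f)\le\frac{N\log\theta}{17}+44N,\qquad
\delta(g)\le\frac{N\log\theta}{17}+88N.$$
So $fg$ has at most $(2/17+132/\log\theta)N$ zeros with
$|z|\le\theta^{i-1}$. Any other zero contributes to $N_{i-2}$ at most
$1/\theta$ times what it contributes to $N$. Since
$2/17+132/400+1/\theta<1/2$, this proves (\ref{doubling}).

We have $f(-1)\le g(-1)<0<f(1)$, so $f$ has a zero in $(-1,1)$ and
$N_{3\nu}\ge1$. If $4d\le\theta^{3\nu}$, we apply (\ref{doubling}) for
$i=3\nu+2,\,3\nu+5,\dots,6\nu-1$ and get $2d\ge N_{6\nu}\ge2^\nu$. If
$4d>\theta^{3\nu}$, then $2d\ge2^\nu$ trivially. As
$b=19000\,\theta^{6\nu}$, the theorem follows.
\end{proof}

\begin{example}
The equation $3x_1+4x_2=5$ is treated in \cite{LZ} with all five levels.
Its depth is $\sigma=1$, so level $3$ is exact. The polynomial in the
proof of Theorem~\ref{main}(c) is a multiple of $u(5-u)(2u-5)$, and the
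perturbation
$$p(u)=u(5-u)(2u-5)-u$$
is a certificate on $B$. Its values at $0,\dots,5$ are
$0,-13,-8,3,8,-5$.

The only cut is $\{0,3,4\}$, so $\kappa=2$. By Corollary~\ref{between},
$d(A,b)=3$, and the bound $6\sigma-3$ is attained for $\sigma=1$ too. A
rational certificate of least degree is
$$f(u)=\bigg(\frac1{u+\frac12}-\frac1{u-\frac12}+\frac1{u-\frac52}
-\frac1{u-\frac92}+\frac1{u-\frac{11}2}\bigg)^{-1}.$$
\end{example}

\end{document}
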